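\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\newcommand{\no}[1]{\overline{#1}}
\def\F{\mathcal{F}}
\def\C{\mathcal{C}}
\def\I{\mathcal{I}}

\title{Iterated conditionals and p-entailment:\\ a short betting proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Iterated conditionals and p-entailment}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Let $\F$ be a finite p-consistent family of conditional events, with
conjunction $\C(\F)$. It is known that $\F$ p-entails $E|H$ if and only if
the iterated conditional $(E|H)|\C(\F)$ equals $1$ under every coherent
assessment for which it is defined, that is, for which $\C(\F)$ is not
identically zero. Gilio, Pfeifer, and Sanfilippo proved this for two
premises, and Gilio and Sanfilippo for any finite number. We give a short
proof directly from the betting definition of coherence. If some set of
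premises satisfies a classical truth-table condition, we obtain both sides of
the equivalence from three Dutch books and an induction. Otherwise, we refute
both sides by a single assessment with values $0$ and $1$. No earlier theorem
is used, and zero previsions need no separate treatment.
\end{abstract}

\section{Introduction}

Probabilistic theories of reasoning measure belief in \emph{if $H$, then $E$}
by the conditional probability $P(E|H)$ (see, e.g., Adams, 1975; Evans \&
Over, 2004). In the \emph{coherence-based approach}, which originates with
de Finetti (1937), this number is the price of a bet that is called off when
$H$ is false. It is therefore meaningful even if $P(H)=0$. The corresponding
consequence relation is Adams' \emph{p-entailment}: a person who gives
probability $1$ to each premise must, on pain of incoherence, give
probability $1$ to the conclusion.

In classical logic, the \emph{deduction theorem} expresses the validity of an
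argument by a single conditional, \emph{if all the premises hold, then so
does the conclusion}. When premises and conclusion are themselves
conditionals, such a sentence involves both conjunction and nesting of
conditionals. Gilio and Sanfilippo (2014, 2019) interpret these compounds as
conditional random quantities (for related approaches see McGee, 1989;
Kaufmann, 2009). The main result of Gilio, Pfeifer, and Sanfilippo (2018,
Theorem~8) is an analogue of the deduction theorem in this setting: a
p-consistent family $\{E_1|H_1,E_2|H_2\}$ p-entails $E_3|H_3$ if and only if
\[
(E_3|H_3)\,|\,((E_1|H_1)\wedge(E_2|H_2))=1 .
\]
The equality refers to all coherent assessments under which the antecedent is
not identically zero.

Their proof starts from the characterization of p-entailment by quasi
conjunction (Gilio \& Sanfilippo, 2013, Theorem~6), which in turn rests on an
algorithm for checking coherence. Four cases, one of them with a table of
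twenty constituents, show that adding the conclusion to the premises leaves
their conjunction unchanged. Five more cases, according to which previsions
vanish, determine the iterated conditional. The converse uses the
Fr\'echet--Hoeffding bounds for conjoined conditionals. Gilio and Sanfilippo
(2021, Theorem~7) extended the result to $n$ premises. Their proof, the most
economical one we know, combines two preliminary theorems on iterated
conditionals with three theorems of Gilio and Sanfilippo (2019, Theorems 13,
17, and 18). These are the Fr\'echet--Hoeffding bounds for $n$ conditionals
and the characterizations of p-consistency and of p-entailment by
conjunctions.

In this paper we prove the theorem, for any finite p-consistent family, from
the definitions alone. The main simplification is one explicit assessment: a
conjunction gets prevision $0$ if it contains the conclusion and $1$ if it
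does not, and the iterated conditional gets prevision $0$. We check its
coherence, when the truth-table condition of Definition~\ref{DEF:DEC} fails
for every set of premises, by finding for each combination of bets a
constituent at which every bet breaks even. This one check replaces both the
appeal to the quasi conjunction theorem and the whole earlier proof of the
converse. The second simplification is an induction over sets of premises,
which replaces the four cases and the table.

Several ingredients come from earlier work. The truth-table condition
restates the quasi conjunction criterion (Adams, 1975; Dubois \& Prade, 1994;
Gilio \& Sanfilippo, 2013). Testing a zero--one assessment on
\emph{conditional events} at single constituents occurs in Gilio and
Sanfilippo (2013, proofs of Theorems 6 and 9), and is close to the tolerance
test of Goldszmidt and Pearl (1991). We apply it to all the compounds at
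once. Like both earlier proofs, ours passes through the equality of two
conjunctions. The bet which closes our induction step is the idea behind
Gilio and Sanfilippo (2014, Theorem~4), and our bet on the iterated
conditional condenses a sign argument of Gilio and Sanfilippo (2021,
Theorem~6).

The paper is organized as follows. Section~\ref{SECT:PREL} defines coherence
and p-entailment, and Section~\ref{SECT:COMP} defines conjoined and iterated
conditionals. Section~\ref{SECT:MAIN} contains the proof, followed by some
examples of inference rules.

\section{Preliminaries}\label{SECT:PREL}

We identify an event with its indicator, and we write $AB$, $A\vee B$,
$\no{A}$, and $A\subseteq B$ for conjunction, disjunction, negation, and
logical implication. For $H\neq\emptyset$, the conditional event $E|H$ is
\emph{true} on $EH$, \emph{false} on $\no{E}H$, and \emph{void} on $\no{H}$.

Let $Y$ be a finitely valued conditional random quantity with conditioning
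event $K\neq\emptyset$ and prevision $\nu$. A bet on $Y$ with real stake $s$
has gain $sK(Y-\nu)$; it is called off when $K$ is false. In particular, a
bet on $E|H$ at probability $p$ has gain $sH(E-p)$.

\begin{definition}\label{DEF:COH}
An assessment $(\nu_1,\ldots,\nu_m)$ on $Y_1,\ldots,Y_m$, with conditioning
events $K_1,\ldots,K_m$, is \emph{coherent} if, for every nonempty
$L\subseteq\{1,\ldots,m\}$ and all real stakes $s_k$, the gain
$\sum_{k\in L}s_kK_k(Y_k-\nu_k)$ takes a nonnegative value somewhere on
$\bigvee_{k\in L}K_k$.
\end{definition}

Since the stakes can be reversed, the gain must also take a nonpositive value
there. For a single bet this says that $\nu$ lies between the least and the
greatest value of $Y$ on $K$. Clearly, a restriction of a coherent assessment
is coherent.

Throughout, $\F=\{E_1|H_1,\ldots,E_n|H_n\}$, with $n\geq1$, is the family of
\emph{premises}, and $E_0|H_0$ is the \emph{conclusion}. Arbitrary logical
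relations among the events are allowed.

\begin{definition}\label{DEF:PE}
The family $\F$ is \emph{p-consistent} if $(1,\ldots,1)$ is a coherent
assessment on it. A p-consistent $\F$ \emph{p-entails} $E_0|H_0$ if $z=1$
whenever the assessment $(1,\ldots,1,z)$ on the premises and the conclusion
is coherent.
\end{definition}

We set $N=\{1,\ldots,n\}$, and $S^+=S\cup\{0\}$ for $S\subseteq N$. For
$S\subseteq N^+$ we set $H_S=\bigvee_{i\in S}H_i$, and a \emph{premise in
$S$} is a premise whose index belongs to $S$. A \emph{constituent} $\omega$
is an atom of the finite algebra generated by the events $E_i,H_i$,
$i\in N^+$. We denote by $V(\omega)$ the set of those $i\in N^+$ for which
$E_i|H_i$ is void at $\omega$.

\section{Conjoined and iterated conditionals}\label{SECT:COMP}

In this section we recall the two operations which occur in the theorem
(Gilio \& Sanfilippo, 2019, Definitions 5 and 14). For $n=2$ they are those
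of Gilio et al.\ (2018, Definitions 5, 7, and 8), with the index $3$ renamed
$0$.

\begin{definition}\label{DEF:CONJ}
Set $\C_\emptyset=x_\emptyset=1$. For nonempty $S\subseteq N^+$, the
\emph{conjunction} $\C_S=\bigwedge_{i\in S}(E_i|H_i)$ is the conditional
random quantity with conditioning event $H_S$, prevision $x_S$, and values
\begin{equation}\label{EQ:CONJ}
\C_S(\omega)=
\begin{cases}
0, & \text{if $E_i|H_i$ is false at $\omega$ for some $i\in S$,}\\
x_{S\cap V(\omega)}, & \text{otherwise.}
\end{cases}
\end{equation}
\end{definition}

Thus $\C_{\{i\}}$ is the indicator of $E_i|H_i$, and $\C_N=\C(\F)$. Outside
$H_S$ we have $\C_S=x_S$, so a bet on $\C_S$ with stake $s$ has gain
$s(\C_S-x_S)$.

On $H_S$, each value of $\C_S$ is $0$ or $x_U$ with $U\subsetneq S$. Hence,
by induction on $|S|$, coherence for single bets puts all the $x_S$ in
$[0,1]$. It also shows that if $\C_S$ vanishes on $H_S$, then $x_S=0$ and
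$\C_S$ vanishes everywhere.

\begin{definition}\label{DEF:ITER}
If $\C_N$ is not identically zero, the \emph{iterated conditional}
$(E_0|H_0)|\C(\F)$ is
\begin{equation}\label{EQ:ITER}
\I=\C_{N^+}+\mu\,(1-\C_N),
\end{equation}
where $\mu$ is the prevision of $\I$.
\end{definition}

A bet on $\I$ is called off, and $\mu$ is returned, when the antecedent
$\C_N$ is $0$ or all the conditional events are void (cf.\ Gilio et al.,
2018, Section~3.1; Gilio \& Sanfilippo, 2021, proof of Theorem~6). Its
conditioning event is therefore
\[
D=H_{N^+}\wedge(\C_N>0).
\]
If the $x_S$ are coherent, then $D\neq\emptyset$ by the observations before
Definition~\ref{DEF:ITER}.

As in the papers just cited, $(E_0|H_0)|\C(\F)=1$ means that $\I$ has the
value $1$ at every constituent, under every coherent assessment of the $x_S$
and $\mu$ for which $\I$ is defined.

\section{Decisive sets, iterated conditionals, and p-entailment}
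\label{SECT:MAIN}

In this section we show that both sides of the equivalence hold if some set
of premises has the following property, and that both fail if none has.

\begin{definition}\label{DEF:DEC}
A set $S\subseteq N$, possibly empty, is \emph{decisive} if at every
constituent contained in $H_{S^+}$ some premise in $S$ is false or the
conclusion is true.
\end{definition}

\begin{theorem}\label{THM:YES}
Let $\F$ be p-consistent. If a decisive set exists, then
(i) $\F$ p-entails $E_0|H_0$, and (ii) $(E_0|H_0)|\C(\F)=1$.
\end{theorem}

\begin{proof}
Let $S$ be decisive.

(i) Let $(1,\ldots,1,z)$ be coherent, so that $z\in[0,1]$. Stake $1$ on each
premise in $S$ and $-1$ on the conclusion. The gain is
\[
G=H_0(z-E_0)-\sum_{i\in S}\no{E}_iH_i .
\]
We have $G\leq z-1$ whenever a premise in $S$ is false or the conclusion is
true, hence everywhere on $H_{S^+}$. Coherence gives $z=1$.

(ii) Fix a coherent assessment for which $\I$ is defined. We show by
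induction on $|T|$ that
\begin{equation}\label{EQ:ABS}
x_{T^+}=x_T \quad\text{and}\quad \C_{T^+}=\C_T
\qquad\text{whenever } S\subseteq T\subseteq N.
\end{equation}
Let $\omega\subseteq H_{T^+}$ be a constituent and set $U=T\cap V(\omega)$.
If a premise in $T$ is false at $\omega$, both conjunctions are $0$ there. If
none is false and the conclusion is true, both are $x_U$. Otherwise, as $S$
is decisive, $\omega$ lies outside $H_{S^+}$; that is, the conclusion is void
and $S\subseteq U$. The two values are then $x_{U^+}$ and $x_U$. Moreover
$U\neq T$, because $\omega\subseteq H_{T^+}$, so these values are equal by
the induction hypothesis. (For $T=S$ this last possibility cannot occur.)

Thus $\C_{T^+}=\C_T$ on $H_{T^+}$. Stake $1$ on $\C_{T^+}$ and, if
$T\neq\emptyset$, stake $-1$ on $\C_T$. The gain
$(\C_{T^+}-x_{T^+})-(\C_T-x_T)$ has the constant value $x_T-x_{T^+}$ on
$H_{T^+}$, so coherence gives $x_{T^+}=x_T$. These are also the values of the
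two conjunctions outside $H_{T^+}$, and (\ref{EQ:ABS}) follows.

Taking $T=N$, we can rewrite (\ref{EQ:ITER}) as
\[
\I-\mu=(1-\mu)\,\C_N .
\]
If $\mu\neq1$, the stake $\mu-1$ on $\I$ gives the gain $-(1-\mu)^2\C_N<0$
everywhere on $D$, contrary to coherence. Hence $\mu=1$ and $\I=1$.
\qed
\end{proof}

The next result supplies the counterexample when no set is decisive.

\begin{theorem}\label{THM:NO}
Let $\F$ be p-consistent, and suppose that no decisive set exists. Set
\begin{equation}\label{EQ:01}
x_S=1 \ \text{ and } \ x_{S^+}=0 \quad\text{for all } S\subseteq N,
\qquad \mu=0 .
\end{equation}
Then $\I$ is defined, $\I$ takes the value $0$ at some constituent, and the
assessment (\ref{EQ:01}) is coherent.
\end{theorem}

\begin{proof}
For every nonempty $J\subseteq N^+$ there is a constituent
$\omega_J\subseteq H_J$ at which no premise in $J$ is false and, if $0\in J$,
the conclusion is not true. For $J=S^+$ this says exactly that $S$ is not
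decisive. For $J\subseteq N$, stake $1$ on each premise in $J$ at probability
$1$. The gain is $-\sum_{i\in J}\no{E}_iH_i$, and by p-consistency it is
nonnegative at some constituent in $H_J$, which we take as $\omega_J$.

Under (\ref{EQ:01}) we have
\begin{equation}\label{EQ:EVEN}
\C_T(\omega_J)=x_T \qquad\text{for every } T\subseteq J.
\end{equation}
Indeed, if $0\notin T$, both sides are $1$ by (\ref{EQ:CONJ}). If $0\in T$,
then either the conclusion is false at $\omega_J$, or
$0\in T\cap V(\omega_J)$; either way both sides are $0$. In particular, at
$\omega_{N^+}$ we have $\C_N=1$ and $\C_{N^+}=0$. So $\I$ is defined,
$\omega_{N^+}\subseteq D$, and $\I(\omega_{N^+})=0=\mu$.

Now take any nonempty family of bets on the conjunctions and on $\I$. If it
includes a bet on $\I$, let $J=N^+$; otherwise let $J$ be the union of the
index sets of the conjunctions involved. Then $\omega_J$ lies in the
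disjunction of the conditioning events, and every bet of the family has gain
$0$ at $\omega_J$, whatever its stake. Hence (\ref{EQ:01}) is coherent.
\qed
\end{proof}

We now obtain the characterization. The case $n=2$ is the main theorem of
Gilio et al.\ (2018), and the general case is that of Gilio and Sanfilippo
(2021).

\begin{theorem}\label{THM:MAIN}
A p-consistent family $\F=\{E_1|H_1,\ldots,E_n|H_n\}$ p-entails a conditional
event $E_0|H_0$ if and only if $(E_0|H_0)|\C(\F)=1$, that is, if and only if
$\I$ is the constant $1$ under every coherent assessment for which $\C(\F)$
is not identically zero.
\end{theorem}

\begin{proof}
If a decisive set exists, both assertions hold by Theorem~\ref{THM:YES}. If
none exists, both fail by Theorem~\ref{THM:NO}: the coherent assessment
(\ref{EQ:01}) restricts to $(1,\ldots,1,0)$ on the premises and the
conclusion, and under it $\I$ takes the value $0$.
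\qed
\end{proof}

This completes the proof. The remarks and examples below are not needed for
it.

\begin{remark}
For $S\neq\emptyset$, the quasi conjunction of the premises in $S$ is
$QC(S)=\bigl(\bigwedge_{i\in S}(\no{H}_i\vee E_i)\bigr)|H_S$. Such an $S$ is
decisive exactly when the truth of $QC(S)$ implies that of the conclusion and
the falsity of the conclusion implies that of $QC(S)$. This is the inclusion
$QC(S)\subseteq E_0|H_0$ of Goodman and Nguyen (1988). The empty set is
decisive exactly when $H_0\subseteq E_0$. Thus Theorems \ref{THM:YES} and
\ref{THM:NO} also prove the quasi conjunction criterion for p-consistent
families, which the original proof takes as its starting point.
\end{remark}

\begin{remark}
The equality in Theorem~\ref{THM:YES}(ii) is never vacuous: under the
hypotheses of that theorem it is coherent to set all previsions equal to $1$.
By the last paragraph of the proof of Theorem~\ref{THM:NO}, it suffices to
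find, for each nonempty $J\subseteq N^+$, a constituent in $H_J$ at which no
$E_i|H_i$ with $i\in J$ is false. For $J\subseteq N$ this follows from
p-consistency, as before. Let $J=T^+$ and let $S$ be decisive. If
$S\cup T=\emptyset$, any constituent in $H_0$ will do. Otherwise take the
constituent found for $S\cup T$. Either it lies in $H_{S^+}$ and makes the
conclusion true, or it lies in $H_T$ and makes the conclusion void.
\end{remark}

\begin{example}[Or rule]
Take the premises $C|A$ and $C|B$ and the conclusion $C|(A\vee B)$, with
$A,B,C$ logically independent. On $A\vee B$, the conclusion is true if $C$ is
true, and a premise is false if $C$ is false. So $N$ is decisive, and
$(C|(A\vee B))|((C|A)\wedge(C|B))=1$ (cf.\ Gilio et al., 2018, Theorem~6).
\end{example}

\begin{example}[Modus Tollens]
Take the premises $C|A$ and $\no{C}$ and the conclusion $\no{A}$, with $A,C$
logically independent. If $A$ is true, one of the premises is false. So $N$
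is decisive, and $\no{A}|((C|A)\wedge\no{C})=1$. Here
$\C_N=P(C|A)\,\no{A}\,\no{C}$, so the iterated conditional is defined just
when $P(C|A)>0$. These premises are p-consistent but cannot both be true.
Thus p-consistency does not give $E_1H_1E_2H_2\neq\emptyset$, although this
is asserted at the start of the proof of Theorem~8 in the 2018 preprint. Our
proof does not use that assertion.
\end{example}

\begin{example}[Affirmation of the consequent]
Take the premises $C$ and $C|A$ and the conclusion $A$, with $A,C$ logically
independent. At $\no{A}C$ the conclusion is false and no premise is false, so
no set is decisive. By Theorem~\ref{THM:NO}, it is coherent to give
prevision $0$ to $A|(C\wedge(C|A))$.
\end{example}

\section{Concluding remarks}

For finite p-consistent families, we have derived the characterization of
p-entailment by iterated conditionals from the betting scheme alone. A
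decisive set forces the iterated conditional to be $1$ whenever it is
defined. Without a decisive set, the assessment (\ref{EQ:01}) is coherent.
Since that assessment prices all the conjunctions and the iterated
conditional explicitly, we needed no theorem on coherent extensions, no
algorithm for checking coherence, and neither the monotonicity of conjunction
nor the Fr\'echet--Hoeffding bounds. It also shows how sharply the
characterization separates the two cases: if an inference from p-consistent
premises is not p-valid, one can coherently be certain of all the premises
and give prevision $0$ to the conditional that expresses the inference.

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{2pt}
\newcommand{\rf}{\par\hangindent=1.5em\hangafter=1\noindent}

\rf Adams, E. W. (1975). \emph{The logic of conditionals}. Dordrecht: Reidel.

\rf de Finetti, B. (1937). La pr\'evision: ses lois logiques, ses sources
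subjectives. \emph{Annales de l'Institut Henri Poincar\'e, 7}, 1--68.

\rf Dubois, D., \& Prade, H. (1994). Conditional objects as nonmonotonic
consequence relationships. \emph{IEEE Transactions on Systems, Man, and
Cybernetics, 24}, 1724--1740.

\rf Evans, J. St. B. T., \& Over, D. E. (2004). \emph{If}. Oxford: Oxford
University Press.

\rf Gilio, A., Pfeifer, N., \& Sanfilippo, G. (2018). \emph{Probabilistic
entailment and iterated conditionals}. arXiv:1804.06187.

\rf Gilio, A., \& Sanfilippo, G. (2013). Probabilistic entailment in the
setting of coherence: The role of quasi conjunction and inclusion relation.
\emph{International Journal of Approximate Reasoning, 54}, 513--525.
arXiv:1301.0958.

\rf Gilio, A., \& Sanfilippo, G. (2014). Conditional random quantities and
compounds of conditionals. \emph{Studia Logica, 102}, 709--729.

\rf Gilio, A., \& Sanfilippo, G. (2019). Generalized logical operations among
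conditional events. \emph{Applied Intelligence, 49}, 79--102.
arXiv:1804.10447.

\rf Gilio, A., \& Sanfilippo, G. (2021). Iterated conditionals and
characterization of p-entailment. In \emph{Proceedings of ECSQARU 2021}.
Springer. arXiv:2109.04776.

\rf Goldszmidt, M., \& Pearl, J. (1991). On the consistency of defeasible
databases. \emph{Artificial Intelligence, 52}, 121--149.

\rf Goodman, I. R., \& Nguyen, H. T. (1988). Conditional objects and the
modeling of uncertainties. In M. M. Gupta \& T. Yamakawa (Eds.), \emph{Fuzzy
computing} (pp.~119--138). Amsterdam: North-Holland.

\rf Kaufmann, S. (2009). Conditionals right and left: Probabilities for the
whole family. \emph{Journal of Philosophical Logic, 38}, 1--53.

\rf McGee, V. (1989). Conditional probabilities and compounds of
conditionals. \emph{Philosophical Review, 98}, 485--541.
\par
\endgroup

\end{document}
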